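\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\T{\mathbb T}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\G{\mathbb G}
\def\H{\mathbb H}
\def\N{\mathbb N}
\def\vep{\varepsilon}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title[A short proof of deviation inequalities on Galton-Watson trees]
{A short proof of the deviation inequalities for bifurcating Markov
chains on Galton-Watson trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Bitseki Penda's deviation inequalities for
sums of a bounded function over a spatially homogeneous,
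super-critical bifurcating Markov chain on a Galton-Watson tree, when
the embedded Markov chain is uniformly geometrically ergodic. Cutting
the tree at its root yields one recursion for a sub-Gaussian seminorm.
It covers single generations, whole subtrees, mother-daughters
triangles and all the regimes of ergodicity at once. When the mean
number of offspring exceeds $\sqrt2$, it also covers non-centered
functions, and the no-extinction hypothesis and the additional error
term of the original result are not needed. As an application, we
bound the deviations of a least-squares estimator in a non-degenerate
bifurcating autoregressive process with missing data and bounded
noise, under the same condition on the mean.
\end{abstract}

\maketitle
\noindent\textit{Key words: Bifurcating Markov chains, Galton-Watson
processes, deviation inequalities, sub-Gaussian random variables,
branching property, bifurcating autoregressive process with missing
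data.}

\section{Introduction}

Bifurcating Markov chains (BMC) describe how a quantity, such as a
growth rate, passes from a dividing cell to its two daughters. Guyon
\cite{Guyon} developed their theory in order to test for aging in
E.~coli. The basic example is the bifurcating autoregressive (BAR)
process of Cowan and Staudte \cite{CS}. Delmas and Marsalle \cite{DM}
allowed the cells to die, so that the genealogy becomes a
Galton-Watson (GW) tree, and proved limit theorems in that setting.

Non-asymptotic bounds came next. Bitseki Penda, Djellout and Guillin
\cite{BDG} obtained them for the full binary tree, and Bitseki Penda
\cite{B} for GW trees. The exponential inequalities of \cite{B} hold
for bounded functions under uniform geometric ergodicity. Their speed
changes when $m\alpha$ crosses $\sqrt2$, where $m$ is the mean number
of living daughters and $\alpha$ is the ergodicity rate. The purpose
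of this note is to derive them from one elementary lemma. We first
recall the motivating example.

\subsection{The model}\label{s:model}

Label the cells by $\T=\{1,2,\dots\}$, the daughters of $n$ being $2n$
and $2n+1$. Generation $r$, and the tree up to that generation, are
\[
\G_r=\{2^r,\dots,2^{r+1}-1\},\qquad \T_r=\G_0\cup\dots\cup\G_r .
\]
In the BAR process with missing data, a living cell $n$ with growth
rate $X_n$ reproduces as follows.
\begin{itemize}
\item With probability $p_{1,0}$ both daughters live, and
$X_{2n+\eta}=\alpha_\eta X_n+\beta_\eta+\vep_{2n+\eta}$ for
$\eta\in\{0,1\}$.
\item With probability $p_\eta$, $\eta\in\{0,1\}$, only $2n+\eta$
lives, and $X_{2n+\eta}=\alpha'_\eta X_n+\beta'_\eta+\vep'_{2n+\eta}$.
\item With the remaining probability no daughter lives.
\end{itemize}
The four slopes lie in $(-1,1)$. The noise vectors
$(\vep_{2n},\vep_{2n+1},\vep'_{2n},\vep'_{2n+1})$ are centered and
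i.i.d. The noises, the choices among the above cases and $X_1$ are
independent.

\subsection{Definitions}

Let $S$ be a metric space with its Borel $\sigma$-field, and let
$\bar S=S\cup\{\partial\}$, where $\partial$ marks a dead cell. Let
$\nu$ be a probability on $S$, and let $P^*$ be a transition
probability from $\bar S$ to $\bar S^2$ with
$P^*(\partial,\{(\partial,\partial)\})=1$.

\begin{definition}[BMC on GW tree, see \cite{DM}]
A family $X=(X_n,n\in\T)$ is a $P^*$-BMC with initial law $\nu$ if,
for every $r$, the law of $(X_n,n\in\T_{r+1})$ is
\begin{equation}\label{law}
\nu(dx_1)\prod_{n\in\T_r}P^*(x_n,dx_{2n},dx_{2n+1}).
\end{equation}
It is spatially homogeneous if $p_{1,0}=P^*(x,S\times S)$,
$p_0=P^*(x,S\times\{\partial\})$ and $p_1=P^*(x,\{\partial\}\times S)$
are the same for all $x\in S$. It is then super-critical if
$m=2p_{1,0}+p_0+p_1>1$.
\end{definition}

Throughout, $X$ is spatially homogeneous and super-critical, so that
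$1<m\le2$. We write $\P_x$ for its law when $X_1=x\in\bar S$.
Functions on $S$ are given the value $0$ at $\partial$. The embedded
Markov chain on $S$ has transition probability
\[
Q\varphi(x)=\frac1m\,\E_x[\varphi(X_2)+\varphi(X_3)].
\]
For $J\subset\T$, let $J^*=\{n\in J:X_n\ne\partial\}$. Then
$(|\G_r^*|)$ is a GW process with $\E|\G_r^*|=m^r$, and the
non-negative martingale $m^{-r}|\G_r^*|$ converges a.s.\ to a limit
$W$.

Let $\Delta_n=(X_n,X_{2n},X_{2n+1})$. We consider bounded measurable
functions $f$ on $S\times\bar S^2$, set to $0$ when the first variable
is $\partial$, and we write $P^*f(x)=\E_x[f(\Delta_1)]$. A function on
$S$ is regarded as a function of the first variable, in which case
$P^*f=f$. For $\H_r=\G_r$ or $\H_r=\T_r$, put
\[
M_{\H_r^*}(f)=\sum_{n\in\H_r^*}f(\Delta_n),\qquad
\widetilde M_{\H_r^*}(f)=\frac{M_{\H_r^*}(f)}{\E|\H_r^*|},\qquad
\overline M_{\H_r^*}(f)=\frac{M_{\H_r^*}(f)}{|\H_r^*|},
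\]
the last average being defined when $\H_r^*$ is not empty.

In \cite{B}, the Laplace transform of $M_{\H_r^*}(f)$ is bounded by
integrating out the generations, starting from the last one. This is
done for $\G_r$, then for $\T_r$, then for triangles, and the Chernoff
parameter is chosen regime by regime. Non-centered functions require
in addition a large deviation theorem of Athreya \cite{At}. On
deterministic trees, Bitseki Penda, Escobar-Bach and Guillin
\cite{BEG} and Shriver \cite{Sh} also integrate out the last
generation. The geometric sum $s_r$ below appears, for the full binary
tree, in \cite[Proposition 3.4]{BEG}.

We cut the tree at its root instead. A sum over generation $r+1$ is
the sum of two sums over generation $r$, which are independent given
$(X_2,X_3)$. This gives a one-line recursion for a sub-Gaussian
seminorm (Lemma \ref{l:root}). The recursion holds for arbitrary
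functionals of the tree, so triangles need no separate argument, and
$\T_r$ is handled by the triangle inequality. The limit $W$ is itself
such a functional, and it is an eigenvector of the cutting operation.
It can therefore be subtracted before the recursion starts, which
removes the need for Athreya's theorem.

The tools are classical. Induction at the root on Laplace transforms
is the method of R\"osler \cite{Ro} for Quicksort, developed by
R\"uschendorf and Schopp \cite{RS}. The analogous recursion for
variances is familiar for broadcasting on trees, see for instance
\cite[Appendix E]{MMS}. The seminorm is a uniform version of the
sub-Gaussian norm of \cite{BK}, and summing norms over generations is
done for the $L^4$ norm in \cite[Remark 2.4]{BDG}. The only
probability inequality that we use without proof, besides textbook
facts, is Hoeffding's lemma.

Section \ref{s:main} contains the statements and compares them with
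those of \cite{B}. Section \ref{s:appli} returns to the BAR process.
All the proofs are in Section \ref{s:proofs}.

\section{Main results}\label{s:main}

The two hypotheses below come from \cite{B}.
\begin{enumerate}
\item[\bf(H1):] There are $\alpha\in(0,1)$ and a probability $\mu$ on
$S$ such that each bounded measurable $\varphi$ with
$\<\mu,\varphi\>=0$ satisfies $\sup_S|Q^k\varphi|\le c\alpha^k$ for all
$k\in\N=\{0,1,\dots\}$, with some $c=c(\varphi)>0$.
\item[\bf(H2):] $m>\sqrt2$.
\end{enumerate}
We need {\bf(H1)} only for the function under study, in the following
form: for some $\ell\in\R$, $c>0$ and $\alpha\in(0,1)$,
\begin{equation}\label{erg}
|f|\le c\qquad\text{and}\qquad
|Q^kP^*f(x)-\ell|\le c\alpha^k\quad\text{for all }k\in\N,\ x\in S.
\end{equation}
Letting $k\to\infty$ shows that $|\ell|\le c$. Under {\bf(H1)}, every
bounded measurable $f$ satisfies \eqref{erg} with
$\ell=\<\mu,P^*f\>$. For a function $f$ on $S$ with $\<\mu,f\>=0$, one
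can take for $c$ the constant of {\bf(H1)}.

Let $I_r=\{r\}$ if $\H_r=\G_r$, and $I_r=\{0,\dots,r\}$ if
$\H_r=\T_r$. Set
\[
u_r=\frac1{m^{r}}\sum_{q\in I_r}(m\alpha)^q,\qquad
s_r=\sum_{k=0}^r\Big(\frac{m^2\alpha^2}{2}\Big)^k,\qquad
v_r=\Big(\frac2{m^2}\Big)^rs_r .
\]

\begin{thm}\label{t:one}
Let $f$ satisfy \eqref{erg}. If $\ell=0$, let $\kappa=1$. If
$\ell\neq0$, assume {\bf(H2)} and let $\kappa=1+2/\sqrt{m^2-2}$. Then,
for all $r\in\N$ and $\delta>0$,
\begin{equation}\label{main}
\P\Big(\widetilde M_{\H_r^*}(f)-\ell W>\delta\Big)\le
\exp\left(-\frac{(\delta-cu_r)_+^2}{72\,\kappa^2c^2\,v_r}\right).
\end{equation}
\end{thm}

Estimating the geometric sums gives the inequalities in the form
stated in \cite{B}. Let $h_r=(m^2/2)^r$ if $\H_r=\G_r$, and
$h_r=(m^2/2)^{r+1}$ if $\H_r=\T_r$.

\begin{thm}\label{t:cases}
Under the assumptions of Theorem \ref{t:one}, there are positive
constants $c_0,c',c''$, depending only on $\alpha$, $m$ and $c$, with
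the following property. For $\delta>0$, let
$r_0=\log(\delta/c_0)/\log\alpha$. Then
$\P\big(\widetilde M_{\H_r^*}(f)-\ell W>\delta\big)$ is at most
\begin{itemize}
\item $\exp(c''\delta)\exp(-c'\delta^2h_r)$ for all $r$, if
$m\alpha<1$, or if $m\alpha=1$ and $\H_r=\G_r$;
\item $\exp(c''\delta(r+1))\exp(-c'\delta^2h_r)$ for all $r$, if
$m\alpha=1$ and $\H_r=\T_r$;
\item $\exp(-c'\delta^2h_r)$ for $r>r_0$, if $1<m\alpha<\sqrt2$;
\item $\exp(-c'\delta^2h_r/r)$ for $r>\max(r_0,0)$, if
$m\alpha=\sqrt2$;
\item $\exp(-c'\delta^2/\alpha^{2r})$ for $r>r_0$, if $m\alpha>\sqrt2$.
\end{itemize}
\end{thm}

\begin{remark}
Theorem numbers in \cite{B} refer to the arXiv version of February
2013. For $\ell=0$ and $f$ defined on $S$, Theorem \ref{t:cases} is the
main result of that paper, Theorem 2.2. (The shift $k_0\in\{0,1\}$ in
its definition of $r_0$ amounts to a change of $c_0$.) For $\ell\ne0$,
we obtain its Theorem 2.3 without the hypothesis $p_{1,0}+p_0+p_1=1$
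and without the additive term $A_r$. In that case the constants must
depend on the size of $f$, as constant functions show, and this is why
$c$ bounds $|f|$ in \eqref{erg}. For functions of triangles, we obtain
the corresponding parts of its Theorem 2.6.
\end{remark}

\begin{remark}
As in \cite{B}, the bounds tend to $0$ only under {\bf(H2)}. For $W$,
this threshold is explained by a result of Harris \cite{Ha}, which we
do not use: $\log\E[e^{\lambda W}]$ is of order
$\lambda^{\log2/\log m}$ as $\lambda\to+\infty$. Thus $W$ is not
sub-Gaussian when $m<\sqrt2$.
\end{remark}

The random normalization reduces to the deterministic one.

\begin{thm}\label{t:random}
Assume {\bf(H2)} and let $f$ satisfy \eqref{erg}. For $\delta>0$ and
$0<b\le a$, the probability
\[
\P\Big(\overline M_{\H_r^*}(f)-\ell>\delta,\ W\ge a\Big)
\]
satisfies the bounds of Theorems \ref{t:one} and \ref{t:cases}, with
$\delta$ replaced by $\delta b$ (also in $r_0$), $c$ replaced by $2c$,
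and $\kappa=1+2/\sqrt{m^2-2}$.
\end{thm}

\begin{remark}
Dividing by $\P(W\ge a)$, when it is positive, gives conditional bounds
as in \cite[Theorem 2.5]{B}, with no term $A_r$ and with $b\le a$
instead of $b<a/(1+\delta)$. They carry the factor $1/\P(W\ge a)$. The
proof in \cite{B} produces the same factor, denoted there by $p_a$,
although the statement does not display it. We do not claim that it can
always be dropped. It can be, at the cost of halving the exponent, once
the bound of Theorem \ref{t:random} is below $\P(W\ge a)^2$.
\end{remark}

\section{Application: first order bifurcating autoregressive processes
with missing data}\label{s:appli}

Consider the process of Section \ref{s:model} with bounded noises and
bounded $X_1$. Let $\alpha\in(0,1)$ bound the absolute values of the
four slopes. For $R$ large, the process lives in $S=[-R,R]$. Here
$Q(x,\cdot)$ is the law of $Ax+B$, where $|A|\le\alpha$ and the law of
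$(A,B)$ does not depend on $x$. So $Q$ multiplies Lipschitz constants
by at most $\alpha$. Being a Feller kernel on a compact set, it has an
invariant probability $\mu$, and
\[
|Q^k\varphi(x)-\<\mu,\varphi\>|
\le\int|Q^k\varphi(x)-Q^k\varphi(y)|\,\mu(dy)
\le2R\,\mathrm{Lip}(\varphi)\,\alpha^k .
\]
Hence a bounded $f$ satisfies \eqref{erg}, with $\ell=\<\mu,P^*f\>$,
whenever $P^*f$ is Lipschitz.

Let $\theta=(\alpha_0,\beta_0)^{t}$ and $\phi(x)=(x,1)^{t}$. Let
$\widehat\theta_n$ be a least-squares estimator for the regression of
$X_{2i}$ on $\phi(X_i)$, over the cells $i\in\T_n^*$ with two living
daughters. Let $\rho$ be the smallest eigenvalue of
$\Sigma=p_{1,0}\<\mu,\phi\phi^{t}\>$. Since $m>1$ forces $p_{1,0}>0$,
we have $\rho>0$ unless $\mu$ is a Dirac mass.

\begin{prop}\label{p:bar}
Assume {\bf(H2)} and $\rho>0$. There is $c>0$, depending only on the
model and on $\alpha$, such that for all $a>0$, $0<\delta\le1$ and
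$n\in\N$,
\[
\P\big(|\widehat\theta_n-\theta|>\delta,\ W\ge a\big)\le
10\exp\left(-\frac{(a\rho\delta/4-cu_n)_+^2}{72\,\kappa^2c^2\,v_n}\right),
\]
where $\kappa=1+2/\sqrt{m^2-2}$ and $u_n$ corresponds to $\H_n=\T_n$.
\end{prop}

The same proof applies to $(\alpha_1,\beta_1)$. It also applies to
$(\alpha'_\eta,\beta'_\eta)$ when $p_\eta>0$, with $p_\eta$ in place of
$p_{1,0}$.

\section{Proofs of the main results}\label{s:proofs}

\subsection{Cutting the tree at the root}

Let $X^{(n)}$ be the family formed by $n$ and its descendants,
relabeled so that $n$ is the root. In \eqref{law}, separate the factor
$n=1$ from the factors belonging to the subtrees of $2$ and $3$. This
gives the \emph{branching property}: given $(X_1,X_2,X_3)$, the
families $X^{(2)}$ and $X^{(3)}$ are independent, with laws $\P_{X_2}$
and $\P_{X_3}$.

A \emph{functional} is a real measurable function $Z=Z(X)$ which
vanishes when all cells are dead and satisfies $\sup_x\E_x|Z|<\infty$.
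Write $e_Z(x)=\E_x[Z]$, so that $e_Z(\partial)=0$. Let $\|Z\|$ be the
smallest $\sigma\in[0,\infty]$ such that
\[
\E_x\big[e^{\lambda(Z-e_Z(x))}\big]\le e^{\lambda^2\sigma^2/2}
\qquad\text{for all }x\in\bar S,\ \lambda\in\R .
\]
We recall three standard facts.
\begin{enumerate}
\item[(a)] Hoeffding's lemma \cite{Ho} states that
$\E[e^{\lambda(U-\E U)}]\le e^{\lambda^2b^2/2}$ for all $\lambda\in\R$
if $|U|\le b$. In particular $\|Z\|\le\sup|Z|$.
\item[(b)] $\|\cdot\|$ is a seminorm. Homogeneity is clear. If
$\sigma>\|Z\|$ and $\sigma'>\|Z'\|$, H\"older's inequality with
exponents $(\sigma+\sigma')/\sigma$ and $(\sigma+\sigma')/\sigma'$
gives $\|Z+Z'\|\le\sigma+\sigma'$.
\item[(c)] If $e_Z\le b$ on $S$ and $\|Z\|\le\sigma$ with $\sigma>0$,
then $\P(Z>\delta)\le\exp(-(\delta-b)_+^2/(2\sigma^2))$. This is
Markov's inequality for $e^{\lambda Z}$ with
$\lambda=(\delta-b)_+/\sigma^2$.
\end{enumerate}
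Finally, define the functional
\[
LZ=Z(X^{(2)})+Z(X^{(3)}),\qquad\text{so that}\qquad
L^qZ=\sum_{n\in\G_q^*}Z(X^{(n)})\quad\text{a.s.}
\]

\begin{lem}\label{l:root}
Every functional $Z$ satisfies
\begin{equation}\label{rec}
e_{LZ}=mQe_Z\ \text{ on }S,\qquad
\|LZ\|^2\le2\|Z\|^2+4\sup|e_Z|^2 .
\end{equation}
Consequently, if $|Q^ke_Z|\le c\alpha^k$ on $S$ for all $k\in\N$, with
some $c,\alpha>0$, then for all $q\in\N$
\begin{equation}\label{iter}
|e_{L^qZ}|\le c(m\alpha)^q,\qquad
2^{-q}\|L^qZ\|^2\le\|Z\|^2
+2c^2\sum_{k=0}^{q-1}\Big(\frac{m^2\alpha^2}{2}\Big)^k .
\end{equation}
\end{lem}

\begin{proof}
Let $U=e_Z(X_2)+e_Z(X_3)$. By the branching property,
$U=\E_x[LZ\mid X_2,X_3]$, so $e_{LZ}(x)=\E_x[U]=mQe_Z(x)$ for $x\in S$.
By the branching property again, and by Hoeffding's lemma,
\[
\E_x\big[e^{\lambda(LZ-U)}\mid X_2,X_3\big]\le e^{\lambda^2\|Z\|^2},
\qquad
\E_x\big[e^{\lambda(U-\E_x[U])}\big]\le e^{2\lambda^2\sup|e_Z|^2}.
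\]
Together these give \eqref{rec}. Hence $e_{L^kZ}=m^kQ^ke_Z$, which is
the first half of \eqref{iter}. For the second half, apply \eqref{rec}
to $L^kZ$, divide by $2^{k+1}$ and sum over $k<q$.
\end{proof}

\subsection{Proof of Theorem \ref{t:one}}

Let $Z=f(\Delta_1)-\ell W$. We shall use three properties of this
functional:
\begin{equation}\label{three}
e_Z=P^*f-\ell\ \text{ on }S,\qquad \|Z\|\le\kappa c,\qquad
L^qZ=M_{\G_q^*}(f)-\ell m^qW\ \text{ a.s.}
\end{equation}
For $\ell=0$ they follow from the definitions and (a). For $\ell\ne0$
they are checked in Step 2.

\medskip
\textbf{Step 1.} We deduce \eqref{main} from \eqref{three}. Since
$\E|\H_r^*|=\sum_{q\in I_r}m^q$,
\[
D:=\widetilde M_{\H_r^*}(f)-\ell W
=\frac1{\E|\H_r^*|}\sum_{q\in I_r}L^qZ\quad\text{a.s.},
\qquad\text{and}\qquad \E|\H_r^*|\ge m^r .
\]
By \eqref{erg}, the bounds \eqref{iter} apply to $Z$. They give
$|e_D|\le cu_r$, and $\|L^qZ\|^2\le3\kappa^2c^2\,2^qs_r$ for $q\le r$.
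By (b) and $\sqrt3\,(2+\sqrt2)<6$,
\[
\|D\|\le\frac{\kappa c\sqrt{3s_r}}{m^r}\sum_{q=0}^r2^{q/2}
\le6\kappa c\sqrt{v_r}.
\]
Now (c) is \eqref{main}. This completes the proof for centered
functions.

\medskip
\textbf{Step 2.} Assume {\bf(H2)}. The functional
$N=\mathbf 1_{\{X_1\in S\}}$ satisfies $\|N\|=0$, $e_N=1$ on $S$, and
$L^nN=|\G_n^*|$ a.s. So \eqref{iter} with $c=\alpha=1$ yields
\[
\big\|m^{-n}|\G_n^*|\big\|^2\le2\sum_{j=1}^n\Big(\frac2{m^2}\Big)^j
\le\frac4{m^2-2}.
\]
In particular the variables $m^{-n}|\G_n^*|$ are uniformly integrable
under each $\P_x$, whence $e_W=1$ on $S$. Fatou's lemma then gives
$\|W\|\le2/\sqrt{m^2-2}$. With (a), (b) and $|\ell|\le c$, this proves
the first two properties in \eqref{three}. The third one holds because
$L^qW=\lim_n m^{-n}|\G_{n+q}^*|=m^qW$ a.s. \qed

\subsection{Proof of Theorem \ref{t:cases}}

Since $h_r\le2(m^2/2)^r$, summing the geometric series $s_r$ gives a
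constant $C=C(\alpha,m)$ such that
\[
v_r\le\begin{cases}
C/h_r&\text{if }m\alpha<\sqrt2,\\
Cr/h_r&\text{if }m\alpha=\sqrt2\text{ and }r\ge1,\\
C\alpha^{2r}&\text{if }m\alpha>\sqrt2.
\end{cases}
\]
It remains to deal with the shift $cu_r$ in \eqref{main}.

$\bullet$ If $m\alpha\le1$, we use
$(\delta-cu_r)_+^2\ge\delta^2-2c\delta u_r$. As $m\le2$ and $s_r\ge1$,
we have $u_r/v_r\le\sum_{q\in I_r}(m\alpha)^q$. This sum is bounded in
$r$, except when $m\alpha=1$ and $\H_r=\T_r$, where it equals $r+1$.
The first two bounds follow.

$\bullet$ If $m\alpha>1$, let $c_0=2cm\alpha/(m\alpha-1)$, so that
$cu_r\le c_0\alpha^r/2$. The condition $r>r_0$ means
$c_0\alpha^r<\delta$, and then $(\delta-cu_r)_+^2\ge\delta^2/4$. The
last three bounds follow. \qed

\subsection{Proof of Theorem \ref{t:random}}

Since $\overline M_{\H_r^*}(f)\le c$, we may assume that
$\ell+\delta<c$. Then $g=f-\ell-\delta$, defined on $S\times\bar S^2$,
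satisfies \eqref{erg} with limit $-\delta$ and constant $2c$. On
$\{W\ge a\}$ the set $\H_r^*$ is a.s.\ non-empty, and
$\overline M_{\H_r^*}(f)-\ell>\delta$ is equivalent to
$\widetilde M_{\H_r^*}(g)>0$. Therefore
\[
\P\Big(\overline M_{\H_r^*}(f)-\ell>\delta,\ W\ge a\Big)\le
\P\Big(\widetilde M_{\H_r^*}(g)+\delta W>\delta b\Big),
\]
and we apply Theorems \ref{t:one} and \ref{t:cases} to $g$. \qed

\subsection{Proof of Proposition \ref{p:bar}}

On $S^3$, let $F(x,y,z)=\phi(x)\phi(x)^{t}$ and
$g(x,y,z)=(y-\alpha_0x-\beta_0)\phi(x)$, and let both functions vanish
elsewhere. The normal equations read
\[
\widetilde M_{\T_n^*}(F)\,(\widehat\theta_n-\theta)
=\widetilde M_{\T_n^*}(g).
\]
We have $P^*F=p_{1,0}\phi\phi^{t}$ and $P^*g=0$. So the three distinct
entries of $F$, the two entries of $g$ and their opposites satisfy
\eqref{erg} with a common $c$. Let $\tau=a\rho\delta/4$. By Theorem
\ref{t:one}, outside an event whose probability is at most the stated
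bound, all entries of $\widetilde M_{\T_n^*}(F)-W\Sigma$ and of
$\widetilde M_{\T_n^*}(g)$ lie in $[-\tau,\tau]$. If moreover $W\ge a$,
the smallest eigenvalue of $\widetilde M_{\T_n^*}(F)$ is at least
$a\rho-2\tau\ge a\rho/2$. Hence
$|\widehat\theta_n-\theta|\le2\sqrt2\,\tau/(a\rho)<\delta$. \qed

\end{document}
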